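# Query-Optimal Quantum Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many quantum stochastic gradient queries are needed to minimize a convex function on $\mathbb R^d$. If the stochastic gradients have second moment at most $L^2$ and a minimizer has norm at most $R$, then $\widetilde O(\sqrt d\,LR/\epsilon)$ queries suffice to reach error $\epsilon$. We assume no smoothness, no finite-sum structure and no control of the oracle's random seed. The best previous quantum bounds were $\widetilde O(dLR/\epsilon)$ and $\widetilde O(d^{5/8}(LR/\epsilon)^{3/2})$. Together with stochastic gradient descent, our bound matches the lower bound of Sidford and Zhang in every dimension, which resolves their open problem. The method, *Dyadic Gaussian Restarts* (DGR), re-estimates sums of past gradients at every dyadic time scale. Its estimation errors act as random restarts of hidden gradient-descent iterates, and an entropy argument bounds the total cost of these restarts.

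## 1. Introduction

Is it harder to minimize a convex function from noisy gradients than to estimate a single gradient? For classical algorithms, in the worst case, it is not. Normalize the gradients and the radius of the search region to be of order one. Estimating a mean vector to Euclidean error $\epsilon$ then takes order $\epsilon^{-2}$ samples, and stochastic gradient descent (SGD) solves the entire optimization problem with the same number (Nemirovski and Yudin, 1983). This fact underlies much of the theory of convex learning.

Quantum access to the randomness lowers the cost of estimation. When $d\le\epsilon^{-2}$, the mean of a $d$-dimensional vector can be estimated with $\widetilde O(\sqrt d/\epsilon)$ queries (Cornelissen et al., 2022). Sidford and Zhang (2023) studied the corresponding optimization problem. They gave algorithms using $\widetilde O(d^{5/8}\epsilon^{-3/2})$ and $\widetilde O(d^{3/2}/\epsilon)$ queries, proved a lower bound of $\Omega(\min\{\sqrt d/\epsilon,\epsilon^{-2}\})$, and posed the dependence on $d$ as a key open problem. Marsden et al. (2025) improved the second upper bound to $\widetilde O(d/\epsilon)$ by combining a cutting-plane method with a mean estimator whose error is isotropic. To our knowledge, these are the best bounds available.

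They leave two questions unanswered. First, the upper and lower bounds differ by a factor as large as $\sqrt d$. Second, the algorithms improve on SGD only when $d\ll1/\epsilon$, although the lower bound permits a speedup whenever $d\ll1/\epsilon^2$. Both gaps have the same source. Quantum estimation gains the most when many queries are spent on one vector, whereas an iterative method divides its queries among many gradients.

We show that $\widetilde O(\sqrt d/\epsilon)$ queries suffice, so that the quantum query complexity is
$$
\widetilde\Theta\big(\min\{\sqrt d/\epsilon,\ 1/\epsilon^2\}\big).
$$
Thus convex minimization costs essentially as much as one mean estimation in the quantum setting too. The objective may be nonsmooth, and the noise may depend arbitrarily on the query point.

Our method, Dyadic Gaussian Restarts (DGR), estimates each new gradient very crudely. As a block of iterations is completed, it discards the crude estimates and measures the sum of the gradients in the block afresh. The resulting errors are too large for the usual analysis of SGD. We arrange for each error to be the starting point of a hidden gradient-descent iterate, and we subtract differential entropy from the usual potential function. We also construct a quantum mean estimator whose error is Gaussian up to a small total variation distance, and whose expected cost remains proportional to the requested precision even when that cost is far below one query.

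Several ingredients come from earlier work. Dyadic aggregation of noisy sums is due to Dwork et al. (2010) and Chan et al. (2011), and is used for private optimization by Kairouz et al. (2021). Evaluating gradients at a running average follows Nesterov and Shikhman (2015) and Cutkosky (2019a). Adding the iterates of several learners (Cutkosky, 2019b) and restarting on dyadic intervals (Daniely et al., 2015) are familiar in online learning. That Gaussian refreshment cannot increase free energy is a standard property of thermostats such as that of Andersen (1980).

Our estimator builds on the Fourier method of Jordan (2005), the norm-shell decomposition of Cornelissen et al. (2022), and Gaussian phase estimation as in Chen et al. (2025). At low precision it uses Poisson rejection sampling (Beskos et al., 2006; Chen et al., 2026).

Related work treats other oracles. Zhang et al. (2024) study quantum finite-sum optimization, and Luo et al. (2026) study heavy-tailed noise. With exact gradients, Garg et al. (2021) rule out a dimension-free quantum speedup, while Childs (2026) and Augustino et al. (2026) prove lower bounds nearly linear in $d$ at high accuracy.

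Section 2 describes the oracle and motivates the construction. Section 3 states the guarantees, and Section 4 discusses their limits. The appendices contain the proofs.

## 2. Background and problem formulation

### 2.1 Optimization with a quantum stochastic gradient oracle

We use the model of Sidford and Zhang (2023, Definition 3 and Problem 1). Let $f:\mathbb R^d\to\mathbb R$ be convex, with minimizer $x^*$ and minimum value $f^*$. For each $x$, let $P_x$ be a distribution on $\mathbb R^d$ whose mean $g(x)$ is a subgradient of $f$ at $x$ and whose second moment is at most $L^2$. The oracle is a unitary satisfying
$$
O\,|x\rangle|0\rangle=|x\rangle\int\sqrt{P_x(dv)}\;|v\rangle\,|\mathrm{garbage}(x,v)\rangle ,
$$
where the garbage states are arbitrary. A query is one application of $O$ or $O^{-1}$. Given $L$, $\epsilon$ and a bound $R\ge\|x^*\|$, the task is to return $\widehat x$ with $\mathbb E f(\widehat x)-f^*\le\epsilon$. As in that work, registers may hold real vectors and only queries are counted.

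A *quantum sampler* for a random vector $X$ is a unitary $A$ such that measuring a designated register of $A|0\rangle$ produces $X$. Calls to a sampler include calls to its inverse. Norms are Euclidean, and $C$ denotes a universal constant whose value may change.

### 2.2 Dyadic Gaussian restarts

The discussion in this subsection is heuristic, apart from its definitions.

A *Gaussian sum query* specifies points $y_1,\dots,y_m$ and a noise level $\sigma>0$. It returns
$$
\sum_{i=1}^m g(y_i)+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_d),
$$
with $\xi$ independent of the past. Its *price* is $mL/\sigma$, which may be less than one. We will show that the price is, up to logarithms, the expected number of quantum queries needed to answer it.

Consider first a method that makes $K$ steps and estimates each gradient separately. Independent errors of norm $\epsilon\sqrt K/R$ average to $\epsilon/R$, and buying this precision has total price $\sqrt{dK}\,LR/\epsilon$. The choices $K=d^{1/4}LR/\epsilon$ and $K=d$ reproduce the two best previous rates. We need to remove the factor $\sqrt K$.

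Gradient descent with $N$ steps and step size $\eta\approx R/(L\sqrt N)$ depends on the gradients only through their partial sums. Measuring every dyadic block at noise level $\sigma$ has price about $NL/\sigma$ per scale. To make this $\sqrt{dN}$, we must accept $\eta\sigma\approx R/\sqrt d$. The iterate is then displaced by a vector of norm about $R$ that changes at every step. The standard nonsmooth analysis charges $L$ times this displacement and gives nothing.

We therefore give each noise term its own gradient-descent iterate, and evaluate gradients at a running average. Let $N=2^J$ and $s>0$. Let $x_0/s$ and the vectors $\xi_{k,j}$ be independent standard Gaussians, and set $w_0^j=s\xi_{0,j}$ for $0\le j\le J$. For $1\le k<N$, define
$$
x_k=\frac{kx_{k-1}+\sum_{j=0}^Jw_{k-1}^j}{k+1},
\qquad
w_k^j=\begin{cases}
s\xi_{k,j},&2^j\text{ divides }k,\\
w_{k-1}^j-\eta g(x_k),&\text{otherwise.}
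\end{cases}
\tag{1}
$$
The iterate $w^j$ restarts every $2^j$ steps, and $w^J$ never restarts.

This process has two useful properties. Although the individual $w^j$ involve exact gradients, their sum can be generated from Gaussian sum queries, with the query noise serving as a restart point. Moreover, a restart can increase the expected squared norm of an iterate only by adding a corresponding amount of entropy. Gradient steps preserve entropy, and the averaging steps remove only $d\log N$ of it over the whole run.

## 3. Main results and their consequences

We first analyze DGR with ideal Gaussian sum queries, then implement those queries, and finally combine the two guarantees. The following conditions restate the model.

**Assumption A (Convexity).** The function $f:\mathbb R^d\to\mathbb R$ is convex and has a minimizer $x^*$.

**Assumption B (Stochastic subgradients).** The map $x\mapsto P_x$ is a Borel probability kernel. For every $x$, the mean $g(x)$ of $P_x$ belongs to $\partial f(x)$, and $\int\|v\|^2P_x(dv)\le L^2$.

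In particular, $\|g(x)\|\le L$ and $f$ is $L$-Lipschitz. We state the upper bounds for an arbitrary input $R>0$, since this is convenient for Corollary 3.5.

### 3.1 Optimization from Gaussian sum queries

Write $\nu(k)$ for the largest integer $j$ such that $2^j$ divides $k$. Each occurrence of $\xi$ below is a fresh standard Gaussian vector.

> **Algorithm 1: Dyadic Gaussian Restarts**
>
> Given $L$, $R$ and an integer $J\ge3$, set
> $$N=2^J,\qquad \eta=\frac{R}{L\sqrt{(J+1)N}},\qquad s=\frac{R}{\sqrt{(J+1)d}}.$$
> Initialize $x_0=s\xi$ and $a_{J+1}=0$. For $j=J,\dots,0$, set $a_j=a_{j+1}+s\xi$.
>
> For $k=1,\dots,N-1$, with $\nu=\nu(k)$:
>
> 1. Set $x_k=(kx_{k-1}+a_0)/(k+1)$.
> 2. Make a Gaussian sum query on $x_{k-2^\nu+1},\dots,x_k$ with noise level $\sigma_k=s/((J-\nu)\eta)$. Call the answer $\widehat G_k$.
> 3. Set $a_\nu=a_{\nu+1}-(J-\nu)\eta\,\widehat G_k$.
> 4. For $j=\nu-1,\dots,0$, set $a_j=a_{j+1}+s\xi$.
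>
> Return $x_{N-1}$.

**Theorem 3.1.** *Under Assumptions A and B, Algorithm 1 satisfies*
$$
\mathbb E f(x_{N-1})-f^*\le\Big(3+\frac{\|x^*\|^2}{R^2}\Big)\,LR\sqrt{\frac{J+1}{N}} .
$$
*The prices of its queries are deterministic and sum to $\frac14J(J+1)\sqrt{dN}$.*

Up to logarithms, DGR attains the accuracy of $N$ steps of SGD at price $\sqrt{dN}$.

### 3.2 Quantum mean estimation with Gaussian error

The proof of Theorem 3.1 uses the distribution of the noise, so an estimator with only a variance or tail guarantee would not suffice. In addition, when $d\ll N$ most queries have price far below one, and we cannot afford to call the oracle for each of them. The next result meets both requirements.

**Theorem 3.2.** *Suppose we have a quantum sampler for $X\in\mathbb R^d$ with $\mathbb E\|X\|^2\le1$. For every $\theta>0$ and $\delta\in(0,1/2)$, one can generate a vector whose law is within total variation distance $\delta$ of $\mathcal N(\theta\,\mathbb EX,I_d)$. The expected number of calls to the sampler is at most*
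$$
C\,\theta\,\log^4\frac{2+\theta}{\delta}.
$$

To answer a Gaussian sum query, prepare $m^{-1/2}\sum_i|i\rangle|y_i\rangle|0\rangle$, apply $O$ once, and divide the gradient register by $L$. This is a sampler for a vector with second moment at most one and mean $\sum_i g(y_i)/(mL)$. Apply Theorem 3.2 with $\theta=mL/\sigma$, the price of the query, and multiply the result by $\sigma$.

### 3.3 The optimal query complexity

**Theorem 3.3.** *Under Assumptions A and B, for every $0<\epsilon\le LR$ there is a quantum algorithm, depending only on $(d,L,R,\epsilon)$, whose output satisfies*
$$
\mathbb E f(\widehat x)-f^*\le\frac\epsilon2\Big(1+\frac{\|x^*\|^2}{R^2}\Big)
$$
*and whose expected number of queries is at most*
$$
C\,\frac{\sqrt d\,LR}{\epsilon}\,\log^{13/2}\frac{2dLR}{\epsilon}.
$$
*In particular, its expected error is at most $\epsilon$ whenever $\|x^*\|\le R$.*

Let $Q(d,L,R,\epsilon)$ be the least worst-case number of queries needed to find an $\epsilon$-optimal point with probability at least $2/3$ on every instance with $\|x^*\|\le R$. For $L=R=1$, Sidford and Zhang (2023, Theorems 2 and 10) prove that $Q=\Omega(\sqrt d/\epsilon)$ when $\epsilon=O(d^{-1/2})$, and that $Q=\Omega(\epsilon^{-2})$ for larger $\epsilon$. Rescaling their bound and combining it with Theorem 3.3 gives a characterization in every dimension.

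**Corollary 3.4.** *There is a universal $c>0$ such that, for all $d\ge1$ and $0<\epsilon\le cLR$,*
$$
Q(d,L,R,\epsilon)=\widetilde\Theta\Big(\min\Big\{\frac{\sqrt d\,LR}{\epsilon},\ \frac{L^2R^2}{\epsilon^2}\Big\}\Big),
$$
*where the hidden factors are polylogarithmic in $LR/\epsilon$.*

Two common variants reduce to this result.

**Example (Constraints).** Suppose that we wish to minimize $f$ over a known closed convex set $\mathcal K$, and that the oracle is available on all of $\mathbb R^d$. The function $f+L\operatorname{dist}(\cdot,\mathcal K)$ is convex and agrees with $f$ on $\mathcal K$. Its value at any point is at least the value of $f$ at the projection of that point. Adding a known subgradient of the penalty to the oracle's answer gives Assumption B with parameter $2L$. Theorem 3.3, followed by one projection, therefore solves the constrained problem at the same rate.

**Example (Regularized risk minimization).** Let $F(x)=f(x)+\frac\mu2\|x\|^2$ for a known $\mu>0$. This includes support vector machines and ridge-penalized quantile regression, with features that have only a bounded second moment. The classical rate is $L^2/(\mu\epsilon)$.

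**Corollary 3.5.** *Let $f$ be convex and satisfy Assumption B, and let $0<\epsilon\le L^2/(2\mu)$. One can find $\widehat x$ with $\mathbb EF(\widehat x)-\min F\le\epsilon$ using $\widetilde O(\sqrt d\,L/\sqrt{\mu\epsilon})$ queries in expectation.*

## 4. Discussion

The quantum query complexity of stochastic convex optimization with bounded second moments equals that of mean estimation, up to logarithmic factors. The quantum part of the algorithm is confined to the estimator. The gain over earlier methods comes from the choice of sums to estimate and from the way their errors enter the iteration.

Three questions remain. First, our savings concern oracle calls. As written, DGR performs $\widetilde O(L^2R^2/\epsilon^2)$ classical iterations, and we make no claim of an improvement in total running time. Second, the bound of Marsden et al. (2025) depends on the standard deviation of the noise in place of $L$, and remains better when that deviation is much smaller than $L/\sqrt d$. We have not determined the optimal joint dependence on these two parameters. Finally, we have not tried to optimize the logarithmic factors.

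## Appendix A. Proofs of main results

Throughout, put $r=\|x^*\|/R$ and $\kappa=LR\sqrt{(J+1)/N}$. Since $J\ge3$, the parameters of Algorithm 1 satisfy
$$
\frac{R^2}{\eta N}=(J+1)\eta L^2=\kappa,\qquad
\frac{LR}{N}\le\frac\kappa5,\qquad
s\sqrt d\le\frac R2 .
\tag{2}
$$

### A.1 Proof of Theorem 3.1

We use two auxiliary results. The first, proved in Appendix B.1, allows us to work with the hidden iterates.

**Lemma A.1.** *The sequence $(x_k)_{0\le k<N}$ generated by Algorithm 1 has the same law as the sequence defined by (1).*

Let $h$ denote differential entropy. For a random vector $Y\in\mathbb R^n$ with a density and a finite second moment, $h(Y)$ is well defined in $[-\infty,\infty)$. Entropy is subadditive, and nonnegativity of relative entropy gives
$$
h(Y)\le\frac n2\log(2\pi t^2)+\frac{\mathbb E\|Y-y\|^2}{2t^2}
\qquad(y\in\mathbb R^n,\ t>0),
\tag{3}
$$
with equality when $Y\sim\mathcal N(y,t^2I_n)$.

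Set $D=(J+1)d$, $W_k=(w_k^0,\dots,w_k^J)\in\mathbb R^D$ and $W^*=(0,\dots,0,x^*)$. Define
$$
\Phi_k=(k+1)\,\mathbb E[f(x_k)-f^*]
+\frac1{2\eta}\mathbb E\|W_k-W^*\|^2
-\frac{s^2}{\eta}\,h(x_k,W_k).
$$
The second result, proved in Appendix B.2, controls the growth of this potential.

**Lemma A.2.** *Each $(x_k,W_k)$ has a density, a finite second moment and finite entropy. For $1\le k<N$,*
$$
\Phi_k\le\Phi_{k-1}+\frac{(J+1)\eta L^2}{2}+\frac{ds^2}{\eta}\log\frac{k+1}{k}.
$$

Summing over $k$ and using (2), we obtain
$$
\Phi_{N-1}\le\Phi_0+\frac{N\kappa}{2}+\frac{ds^2}{\eta}\log N.
\tag{4}
$$
It remains to evaluate the two ends. Write
$$
c_0=\frac{s^2}{\eta}\Big[\frac D2\log(2\pi s^2)+\frac d2\log(2\pi es^2)\Big].
$$
The initial state is $\mathcal N(0,s^2I_{d+D})$, so
$$
\Phi_0=\mathbb E[f(x_0)-f^*]+\frac{\|x^*\|^2}{2\eta}-c_0
\le LR\Big(r+\frac12\Big)+\frac{r^2R^2}{2\eta}-c_0 .
\tag{5}
$$

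Each $w_k^j$ is a $\mathcal N(0,s^2I_d)$ vector plus at most $N$ steps of length at most $\eta L$. Its root mean square norm is therefore at most $s\sqrt d+\eta LN=(1+\sqrt N)s\sqrt d$. The point $x_{N-1}$ is the average of $x_0$ and the sums $\sum_jw_k^j$ for $0\le k\le N-2$. By Minkowski's inequality,
$$
\big(\mathbb E\|x_{N-1}\|^2\big)^{1/2}
\le(J+1)(1+\sqrt N)\,s\sqrt d\le N^2s\sqrt d .
\tag{6}
$$
Apply (3) to $W_{N-1}$ with $(y,t)=(W^*,s)$, and to $x_{N-1}$ with $(y,t)=(0,N^2s)$. Subadditivity then yields
$$
\Phi_{N-1}\ge N\,\mathbb E[f(x_{N-1})-f^*]-c_0-\frac{2ds^2}{\eta}\log N.
\tag{7}
$$
Combine (4), (5) and (7), and divide by $N$. Since $ds^2\log N\le R^2\log2$, we get
$$
\mathbb E f(x_{N-1})-f^*
\le\kappa\Big(\frac{r+1/2}{5}+\frac{r^2}{2}+\frac12+3\log2\Big)
\le(3+r^2)\kappa .
$$

Finally, for $0\le\nu<J$, exactly $2^{J-\nu-1}$ indices $1\le k<N$ have $\nu(k)=\nu$. Each has price $2^\nu(J-\nu)\eta L/s$. Since $\eta L/s=\sqrt{d/N}$, the total price is
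$$
\frac N2\sqrt{\frac dN}\,\sum_{\nu=0}^{J-1}(J-\nu)=\frac{J(J+1)}4\sqrt{dN}.
\qquad\square
$$

### A.2 Proof of Theorem 3.2

We use the following two published results. In both, $\zeta\in(0,1/2)$.

**Fact 1 (Uniform amplification; Gilyén et al., 2019, Theorem 30).** *Let $A$ be a unitary, $\Pi$ a known projector and $\Gamma>1$. Suppose that $\|\Pi A|0\rangle\|\le1/(2\Gamma)$. With $O(\Gamma\log(\Gamma/\zeta))$ calls to $A^{\pm1}$, one can implement a unitary $A'$, acting on one additional flag qubit, such that*
$$
(\langle0|\otimes\Pi)A'|0\rangle|0\rangle=\Gamma'\,\Pi A|0\rangle
\quad\text{for some }\Gamma'\text{ with }|\Gamma'/\Gamma-1|\le\zeta .
$$

**Fact 2 (Hamiltonian simulation; Low and Chuang, 2019; Gilyén et al., 2019, Corollary 60).** *Let $V$ be a unitary for which $H=(\langle0|\otimes I)V(|0\rangle\otimes I)$ is Hermitian, and let $t>0$. With $O(t+\log(1/\zeta))$ calls to controlled $V^{\pm1}$, one can implement a unitary that maps every unit vector $|0\rangle|\psi\rangle$ to within distance $\zeta$ of $|0\rangle e^{itH}|\psi\rangle$.*

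The case of bounded vectors is treated in Appendix B.3.

**Lemma A.3.** *If $\|X\|\le1$ almost surely, the conclusion of Theorem 3.2 holds with at most $C\theta\log^{3/2}((2+\theta)/\delta)$ calls in expectation.*

We reduce the general case to this lemma. Set
$$
\Lambda=\log\frac{2+\theta}{\delta},\qquad
n=\Big\lceil\log_2\frac{4(2+\theta)}{\delta}\Big\rceil=O(\Lambda),\qquad
\zeta=2^{-n}.
$$
Define the shells $E_0=\{v:\|v\|\le4\}$ and $E_i=\{v:2^{i+1}<\|v\|\le2^{i+2}\}$ for $1\le i<n$. Let $m_i=\mathbb E[X\mathbf 1\{X\in E_i\}]$. The second-moment bound gives
$$
\sum_i\|m_i\|\le1,\qquad
\Big\|\mathbb EX-\sum_im_i\Big\|\le\zeta,\qquad
\mathbb P(X\in E_i)^{1/2}\le2^{-i-1}\quad(i\ge1).
$$

For $i\ge1$, apply Fact 1 with $\Gamma=2^i$ and the projector onto outcomes in $E_i$. For $i=0$, use the original sampler with a flag fixed at zero. In a new register, write $v/2^{i+2}$ if the flag is zero and $v\in E_i$, and write zero otherwise. This gives a sampler for a vector $X_i$ with
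$$
\|X_i\|\le1,\qquad \mathbb EX_i=c_i\,2^{i-2}m_i,\qquad |c_i-1|\le3\zeta .
$$
Here $c_i=|\Gamma'/\Gamma|^2$ for $i\ge1$, and $c_i=1$ for $i=0$. One call to this sampler uses $O(2^in)$ calls to the original one.

Apply Lemma A.3 independently to each $X_i$, with parameter $\theta_i=\sqrt n\,2^{2-i}\theta$ and accuracy $\delta/(2n)$. Call the outputs $Y_i$, and return $n^{-1/2}\sum_iY_i$. Its law is within $\delta/2$ of $\mathcal N(\theta\sum_ic_im_i,I_d)$.

The mean of this Gaussian differs from $\theta\,\mathbb EX$ by at most $4\theta\zeta$. By Pinsker's inequality, correcting the mean costs at most $2\theta\zeta\le\delta/2$ in total variation. Finally, $\log(2n(2+\theta_i)/\delta)=O(\Lambda)$, so the expected number of calls is at most
$$
C\sum_{i=0}^{n-1}\theta_i\Lambda^{3/2}\,2^in
\le C\theta\,n^{5/2}\Lambda^{3/2}\le C\theta\Lambda^4 .
\qquad\square
$$

### A.3 Proof of Theorem 3.3

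Let $J\ge3$ be the smallest integer for which $8\kappa\le\epsilon$. Since $\epsilon\le LR$, we have $J>3$, and minimality gives
$$
N\le128\,J\,(LR/\epsilon)^2,\qquad J=O(\log(2LR/\epsilon)).
$$
Run Algorithm 1, answering each query as in Section 3.2 with $\delta=N^{-5}$ and fresh registers. Return $\widehat x=x_{N-1}$ if $\|x_{N-1}\|\le N^3R$, and $\widehat x=0$ otherwise.

First suppose that the queries are answered exactly. By (6) and Markov's inequality, the output is replaced by zero with probability at most $N^{-2}$. Since $f(0)-f^*\le LRr$, Theorem 3.1 bounds the expected error by $(3+r^2)\kappa+LRr/N^2$.

Conditionally on any history, an implemented answer is within total variation distance $\delta$ of an exact one. Coupling the answers one at a time shows that the two output laws are within $N^{-4}$. The error of $\widehat x$ always lies in $[0,LR(N^3+r)]$. Using (2), the implemented algorithm therefore satisfies
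$$
\begin{aligned}
\mathbb E f(\widehat x)-f^*
&\le(3+r^2)\kappa+\frac{LRr}{N^2}+\frac{LR(N^3+r)}{N^4}\\
&\le(3+r^2)\kappa+\frac{(1+r)\kappa}{5}
\le4(1+r^2)\kappa\le\frac\epsilon2(1+r^2).
\end{aligned}
$$

The prices are deterministic, and each is at most $J^2\sqrt{dN}$. The cost bound of Theorem 3.2 holds conditionally on every history. Hence the expected number of queries is at most
$$
CJ^2\sqrt{dN}\,\log^4(dN)
\le C\,\frac{\sqrt d\,LR}{\epsilon}\log^{13/2}\frac{2dLR}{\epsilon}.
\qquad\square
$$

### A.4 Proof of Corollary 3.4

The lower bound is the cited result of Sidford and Zhang. If $d\ge(LR/\epsilon)^2$, measure the oracle's output and run SGD, which uses $O((LR/\epsilon)^2)$ queries.

Otherwise $\log(2dLR/\epsilon)=O(\log(2LR/\epsilon))$. Apply Theorem 3.3 with accuracy $\epsilon/6$, and abort if the number of queries would exceed six times the bound on its expectation. By Markov's inequality, aborting and having error greater than $\epsilon$ each occur with probability at most $1/6$. $\square$

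### A.5 Proof of Corollary 3.5

Let $x^*$ minimize $F$, and write $F^*=F(x^*)$. Define
$$
\psi(x)=\begin{cases}
\frac\mu2\|x\|^2,&\|x\|\le L/\mu,\\
L\|x\|-\frac{L^2}{2\mu},&\text{otherwise,}
\end{cases}
\qquad \widetilde F=f+\psi .
$$
The function $\psi$ is convex and differentiable, with $\|\nabla\psi\|\le L$. Adding $\nabla\psi(x)$ to the oracle's answer gives an oracle for $\widetilde F$ with parameter $2L$.

Let $\Pi$ be the projection onto the ball of radius $L/\mu$. Projection decreases $\psi$ by $L\|x-\Pi x\|$ and increases $f$ by at most that amount. Thus
$$
F(\Pi x)=\widetilde F(\Pi x)\le\widetilde F(x)\le F(x).
$$
It follows that $x^*$ also minimizes $\widetilde F$, with value $F^*$.

Put $y_0=0$ and $\Delta_t=2^{-t}L^2/(2\mu)$. Lipschitz continuity of $f$ gives $F(y_0)-F^*\le\Delta_0$. Suppose that $\mathbb EF(y_t)-F^*\le\Delta_t$. By strong convexity,
$$
\mathbb E\|y_t-x^*\|^2\le R_t^2:=2\Delta_t/\mu .
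$$
Conditionally on $y_t$, apply Theorem 3.3 to $\widetilde F(y_t+\cdot)$ with parameters $2L$, $R_t$ and accuracy $\Delta_t/2\le2LR_t$. Set $y_{t+1}=\Pi(y_t+\widehat x)$. Taking expectations gives $\mathbb EF(y_{t+1})-F^*\le\Delta_{t+1}$.

Stage $t$ uses $\widetilde O(\sqrt d\,L/\sqrt{\mu\Delta_t})$ queries in expectation. Stopping when $\Delta_t\le\epsilon$ and summing the geometric series proves the claim. $\square$

## Appendix B. Proofs of the auxiliary results

### B.1 Proof of Lemma A.1

For the process (1), write $U_k^j=\sum_{i=j}^Jw_k^i$ and $\tau_j(k)=2^j\lfloor k/2^j\rfloor$. Couple the algorithm to this process as follows. Use the same $x_0$, use $\xi_{0,j}$ to initialize $a_j$, and use $\xi_{k,j}$ in step 4 of iteration $k$. Answer the query in that iteration by
$$
\widehat G_k=G_k-\sigma_k\xi_{k,\nu(k)},
$$
where $G_k$ is the exact sum. Each Gaussian is used only once, and Gaussians are symmetric, so this is a valid execution of Algorithm 1.

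We prove by induction that the points $x_k$ agree and that, after iteration $k$,
$$
a_j=U^j_{\tau_j(k)}\qquad(0\le j\le J).
\tag{8}
$$
This holds for $k=0$. Suppose that it holds up to $k-1$. Then $a_0=U_{k-1}^0$, so the two definitions of $x_k$ agree. Let $\nu=\nu(k)\le J-1$.

For $j>\nu$, neither $a_j$ nor $\tau_j$ changes, so (8) persists. In particular, $a_{\nu+1}=U^{\nu+1}_{k-2^\nu}$. No integer in $(k-2^\nu,k]$ is divisible by $2^{\nu+1}$, so none of the $J-\nu$ iterates $w^{\nu+1},\dots,w^J$ restarts during this interval. Therefore
$$
U_k^\nu=a_{\nu+1}-(J-\nu)\eta G_k+s\xi_{k,\nu}
=a_{\nu+1}-(J-\nu)\eta\widehat G_k ,
$$
which is the value assigned in step 3. For $j<\nu$, we have $U_k^j=U_k^{j+1}+s\xi_{k,j}$, which is step 4. Since $\tau_j(k)=k$ for $j\le\nu$, this proves (8). $\square$

### B.2 Proof of Lemma A.2

Second moments are finite because $g$ is bounded. The initial state has a density and finite entropy. We split iteration $k$ into two parts and check that each preserves these properties.

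*Averaging and gradient step.* Write $u=\sum_jw_{k-1}^j$ and $g_k=g(x_k)$, and let
$$
W'=W_{k-1}-\eta(g_k,\dots,g_k).
$$
By convexity and the identity $(k+1)x_k-kx_{k-1}=u$,
$$
\begin{aligned}
(k+1)[f(x_k)-f^*]-k[f(x_{k-1})-f^*]
&\le k\langle g_k,x_k-x_{k-1}\rangle+\langle g_k,x_k-x^*\rangle\\
&=\langle g_k,u-x^*\rangle .
\end{aligned}
$$
The blocks of $W^*$ sum to $x^*$, so expanding the square gives
$$
\frac{\|W'-W^*\|^2-\|W_{k-1}-W^*\|^2}{2\eta}
=-\langle g_k,u-x^*\rangle+\frac{(J+1)\eta}{2}\|g_k\|^2 .
$$
The inner products cancel. Hence the first two terms of the potential together increase by at most $(J+1)\eta L^2/2$.

The map $(x_{k-1},W_{k-1})\mapsto(x_k,W_{k-1})$ is linear, with determinant $(k/(k+1))^d$. The map
$$
(x,W)\mapsto\big(x,\;W-\eta(g(x),\dots,g(x))\big)
$$
is a Borel bijection with a Borel inverse. For each $x$ it translates $W$, so it preserves Lebesgue measure by Fubini's theorem. No continuity of $g$ is needed. Consequently $(x_k,W')$ has a density, and
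$$
h(x_k,W')=h(x_{k-1},W_{k-1})-d\log\frac{k+1}{k}.
$$
This part of the iteration therefore increases the potential by at most the amount stated in the lemma.

*Restart.* Split $(x_k,W')$ as $(Y,Z)$, where $Z\in\mathbb R^n$ consists of blocks $0,\dots,\nu(k)$ of $W'$. The corresponding blocks of $W^*$ are zero, because $\nu(k)<J$. The state $(x_k,W_k)$ is obtained by replacing $Z$ with an independent $Z'\sim\mathcal N(0,s^2I_n)$.

The entropy $h(Y)$ is finite: it is bounded above by (3), and below because $h(Y,Z)\le h(Y)+h(Z)$ and $h(Z)<\infty$. Thus $h(Y,Z')=h(Y)+h(Z')$ is finite. Using (3), its equality case, and subadditivity,
$$
\begin{aligned}
\tfrac12\mathbb E\|Z'\|^2-s^2h(Y,Z')
&=-s^2h(Y)-\tfrac{ns^2}{2}\log(2\pi s^2)\\
&\le\tfrac12\mathbb E\|Z\|^2-s^2\big(h(Y)+h(Z)\big)\\
&\le\tfrac12\mathbb E\|Z\|^2-s^2h(Y,Z).
\end{aligned}
$$
All other terms of the potential depend only on the law of $Y$. Hence the restart does not increase the potential. $\square$

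### B.3 Proof of Lemma A.3

Let $m=\mathbb EX$, let $\gamma$ be the standard Gaussian density on $\mathbb R^d$, and set
$$
\lambda=2\sqrt{\log\big(10(2+\theta)/\delta\big)}.
$$
Then $\lambda\ge1$ and $\theta e^{-\lambda^2/4}\le\delta/10$. Write $[t]_\lambda$ for the projection of $t$ onto $[-\lambda,\lambda]$, and define
$$
\varphi(q)=\mathbb E\big[\,[\langle q,X\rangle]_\lambda\big].
$$
The function $\varphi$ is 1-Lipschitz. For a standard normal variable $Z$ with density $\phi$,
$$
\mathbb E(|Z|-\lambda)_+^2=2\int_0^\infty t^2\phi(t+\lambda)\,dt\le e^{-\lambda^2/2}.
$$
Since $\|X\|\le1$, Jensen's inequality and Fubini's theorem give
$$
\|\varphi-\langle\cdot,m\rangle\|_{L^2(\gamma)}\le e^{-\lambda^2/4}.
\tag{9}
$$
We distinguish two cases.

*Case 1: $\theta\lambda\le1$.* Here we use only classical samples, obtained by measuring the sampler. Put $b=2\theta\lambda\le2$. Repeat the following trial until it accepts:

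1. Draw independently $q\sim\gamma$ and $M\sim\operatorname{Poisson}(2b)$.
2. For $i=1,\dots,M$, draw independent copies $X_i,X_i'$ of $X$ and compute
$$T_i=\theta\,[\langle q,X_i\rangle]_\lambda-\tfrac{\theta^2}{2}\langle X_i,X_i'\rangle .$$
3. Accept and return $q$ with probability $\prod_{i=1}^M\frac{b+T_i}{2b}$, where the empty product is one.

Since $\theta\le1\le\lambda$, we have $|T_i|\le b$, so the last step is valid. Let
$$
\ell(q)=\mathbb E[T_1\mid q]=\theta\varphi(q)-\theta^2\|m\|^2/2 .
$$
By the Poisson generating function, the probability of acceptance given $q$ is $e^{\ell(q)-b}\ge e^{-4}$. A trial uses $4b$ samples in expectation. By Wald's identity, the procedure uses at most $8e^4\theta\lambda$ samples in expectation.

Its output density is proportional to $\gamma e^{\ell}$. The desired density is $\gamma e^{\ell^*}$, where $\ell^*(q)=\theta\langle q,m\rangle-\theta^2\|m\|^2/2$. We have $e^\ell\le e^2$ and $\int\gamma e^{2\ell^*}\le e$. By the Cauchy–Schwarz inequality and (9),
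$$
\int\gamma\,|e^\ell-e^{\ell^*}|
\le\int\gamma\,|\ell-\ell^*|\,(e^\ell+e^{\ell^*})
\le(e^2+e^{1/2})\,\theta e^{-\lambda^2/4}\le\delta .
$$
Normalizing $\gamma e^\ell$ changes it by at most a further $\delta$ in $L^1$. The total variation distance, which is half the $L^1$ distance, is therefore at most $\delta$.

*Case 2: $\theta\lambda>1$.* Consider the unit vector
$$
\Psi(q)=\sqrt{\gamma(q)}\;e^{i\theta\langle q,m\rangle/2}\in L^2(\mathbb R^d).
$$
The squared modulus of its Fourier transform is proportional to $\exp(-2\|p-\theta m/2\|^2)$. Measuring the frequency $p$ and returning $2p$ therefore produces exactly $\mathcal N(\theta m,I_d)$. It suffices to prepare a state within distance $\delta$ of $\Psi$, with all ancillas at zero, since the distance between unit vectors bounds the total variation distance between their measurement outcomes.

Choose a finite partition of $\mathbb R^d$, and a map $q\mapsto\bar q$ that is constant on each cell, such that
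$$
\theta\Big(\int\gamma(q)\|q-\bar q\|^2dq\Big)^{1/2}\le\delta/2 .
$$
The normalized restrictions of $\sqrt\gamma$ to the cells are orthonormal. Their span contains $\sqrt\gamma$ and serves as a finite-dimensional register, on which the frequency measurement is a fixed, oracle-independent measurement.

Let $A$ be the sampler. Let $S$ act on an additional qubit, controlled by the cell and the sample $v$, as
$$
\begin{pmatrix}\beta&\sqrt{1-\beta^2}\\ \sqrt{1-\beta^2}&-\beta\end{pmatrix},
\qquad \beta=[\langle\bar q,v\rangle]_\lambda/\lambda .
$$
Set $V=A^{-1}SA$. Whatever the garbage states are, the block of $V$ in which the sampler's registers and the additional qubit are zero is the diagonal operator $H$ with entries $\varphi(\bar q)/\lambda$. A controlled application of $V^{\pm1}$ takes two calls to the sampler, since only $S$ needs to be controlled.

Apply Fact 2 to the initial state $\sqrt\gamma$, with $t=\theta\lambda/2$ and $\zeta=\delta/4$. The result is within $\delta/4$ of $\sqrt{\gamma(q)}\,e^{i\theta\varphi(\bar q)/2}$. By (9) and the Lipschitz property of $\varphi$, this vector is within
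$$
\frac\delta4+\frac\theta2e^{-\lambda^2/4}\le\frac\delta4+\frac\delta{20}
$$
of $\Psi$. The total error is less than $\delta$. Since $\theta\lambda>1$, the number of calls is
$$
O\big(\theta\lambda+\log(1/\delta)\big)=O\big(\theta\lambda\log(1/\delta)\big).
$$
In both cases the expected cost is at most $C\theta\log^{3/2}((2+\theta)/\delta)$, as claimed. $\square$
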